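\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\begin{center}
{\bfseries\large A Change-of-Variables Proof of the Spectral Formula\\
for Gaussian KL-Unbalanced Optimal Transport\par}
\end{center}
\begin{center}
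Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Yang and Zhang's spectral representation of Kullback--Leibler unbalanced optimal transport (KL-UOT) between Gaussian measures. One singular value decomposition turns the problem, up to an additive constant, into the problem of transporting a Gaussian measure to itself. The latter has value zero, and the log-determinants in the formula are the Jacobians of the substitution. The proof allows arbitrary means and unequal penalties, and it also covers singular covariances. We then recover the two-sample Wishart limits from the usual freeness theorems. In the symmetric nonsingular model, the support and the square-root edges of the limiting law are read from the graph of a rational function of degree three, without subordination or regularity theory for free convolution.
\end{abstract}

{\small\noindent\textbf{Keywords.} unbalanced optimal transport; Gaussian measures; singular value decomposition; Wishart matrices; free multiplicative convolution.\par}

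\section{Introduction}

Random matrix theory can describe a discrepancy between large sample covariance matrices once that discrepancy is written in terms of eigenvalues. For Gaussian KL-UOT, the quantity to be rewritten is the optimal action
\begin{equation}\label{eq:action}
\Acal_*=\inf_{\nu_0,\nu_1\in\mathcal P_2(\R^p)}
\bigl\{W_2^2(\nu_0,\nu_1)+\tau_0\KL(\nu_0\mid\mu_0)+\tau_1\KL(\nu_1\mid\mu_1)\bigr\},
\end{equation}
where $\mu_i=\N(m_i,\Sigma_i)$ and $\tau_0,\tau_1>0$. This is the unit-mass form of an entropy-transport problem~\cite{LMS}, and a scalar minimization over the mass recovers the general form~\cite{YZclosed}.

Yang and Zhang~\cite[Theorem~2.2]{YZ} proved an exact log-determinant representation of $\Acal_*$. When the penalties agree, it couples the two covariances through a single matrix, their ridge product. All the limit theorems of~\cite{YZ} start from this representation, and it is the main theorem that we reprove. We also treat its principal application, the limiting spectrum of the ridge product of two independent sample covariances.

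The proof in~\cite{YZ} has five stages. Gelbrich's inequality and an entropy projection restrict \eqref{eq:action} to Gaussian marginals. A compactness argument gives an interior minimizer. The derivative of the Bures distance gives stationarity equations. These are reduced to a matrix Riccati equation and solved. Finally, the objective is evaluated at the solution. The earlier paper~\cite{YZclosed} verifies optimality with dual potentials built from the same Riccati solution, and the later paper~\cite{YZbary} again uses Gaussian reduction and the Riccati equation. Nakashima, Ganguly and Kashima~\cite{NGK} reduce the equal-penalty problem to a finite-dimensional convex program. The equal-penalty value goes back to Janati~\cite[Proposition~14]{Janati}, who obtained it as a limit of the entropic formula in~\cite{JMPC}.

Our proof uses none of the five stages. The objective in \eqref{eq:action} is the expectation of a quadratic polynomial plus two entropies, and an invertible affine substitution changes an entropy only by a constant. We choose one substitution for each marginal so that the polynomial becomes the one belonging to two \emph{equal} Gaussian references. For equal references the minimum is plainly zero.

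The results are arranged in three groups.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textit{Spectral representation.} Theorem~\ref{thm:main} evaluates \eqref{eq:action}, and Corollaries~\ref{cor:spectral} and~\ref{cor:ridge} put the answer in the forms stated in~\cite{YZ}. Singular covariances are allowed. Hence the positive-semidefinite extension, which~\cite{YZ} introduces only as a continuation of the formula, is the actual transport action.
\item \textit{Two-sample limits.} Theorem~\ref{thm:limit} gives the limiting ridge-product law and action at all aspect ratios, for identity and for randomly oriented populations. In the identity case it also gives convergence of the spectrum.
\item \textit{Algebraic equation and edges.} Proposition~\ref{prop:cubic} and Theorem~\ref{thm:edges} derive the algebraic equation, the support interval and the square-root edges of the symmetric model from one cubic. They replace the subordination theorem of Biane~\cite{Biane} and the regularity theorem of Ji~\cite{Ji} used in~\cite{YZ}, and they locate both edges for all parameters of that model.
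\end{enumerate}

Group (i) needs only linear algebra and elementary properties of relative entropy. Group (ii) uses the same Marchenko--Pastur and asymptotic-freeness theorems as~\cite{YZ}. In particular, the absence of outlying eigenvalues still rests on strong asymptotic freeness, and we claim no simplification of that step. The analysis of the limiting law in group (iii) uses only the Marchenko--Pastur equation and Voiculescu's multiplication formula.

Several ingredients are classical. Diagonalizing two quadratic forms together with a bilinear pairing is the construction behind canonical correlations~\cite{Hotelling} and balanced realizations~\cite{Moore}. Alfonsi and Jourdain~\cite{AJ} gave a short derivation of the balanced Gaussian Wasserstein formula by a choice of basis. Our identity \eqref{eq:key} plays the role of the dual certificate in~\cite{YZclosed}, which is the closest earlier argument; the difference is that no candidate minimizer has to be found first. Locating edges as critical values of an inverse transform follows~\cite{MP,SC}, and algebraic transforms are treated systematically in~\cite{RE}. The eigenvalues of a sample ridge product are also squared regularized canonical correlations. Such coefficients are studied in~\cite{YP}, and their upper noise edge is computed in~\cite{RidgeCCA}.

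Section~\ref{sec:spectral} proves the spectral representation and can be read on its own. Section~\ref{sec:two} treats the two-sample problem.

\section{Spectral form of the Gaussian action}\label{sec:spectral}

Let $\Sigma_0,\Sigma_1\succeq0$, and put
\[
r_i=\frac2{\tau_i},\qquad \delta=m_0-m_1,\qquad h_r(x)=\frac{rx}{1+rx},\qquad
R_i=h_{r_i}(\Sigma_i),\qquad \Rcal=R_1^{1/2}R_0R_1^{1/2}.
\]
We write $\gamma=\N(0,I_p)$. A random vector used as an argument of $\KL$ stands for its law.

\subsection{Reduction to equal references}

Take a singular value decomposition
\begin{equation}\label{eq:svd}
R_0^{1/2}R_1^{1/2}=O_0\Lambda^{1/2}O_1^\top,
\end{equation}
with $O_0,O_1$ orthogonal. The diagonal matrix $\Lambda$ lists the eigenvalues of $\Rcal$, which lie in $[0,1)$. The function $k\mapsto h_{r_0}(k)h_{r_1}(k)$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. So there is a unique diagonal matrix $K\succeq0$ with
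\begin{equation}\label{eq:K}
h_{r_0}(K)\,h_{r_1}(K)=\Lambda .
\end{equation}
In other words, the pairs $(\Sigma_0,\Sigma_1)$ and $(K,K)$ have ridge products with the same eigenvalues.

\begin{theorem}[Optimal action]\label{thm:main}
The infimum in \eqref{eq:action} is attained and equals $\Acal_{\rm mean}+\Acal_{\rm cov}$, where
\begin{equation}\label{eq:main}
\Acal_{\rm mean}=\delta^\top(I+r_0\Sigma_0+r_1\Sigma_1)^{-1}\delta,
\qquad
\Acal_{\rm cov}=\sum_{i=0}^1\frac{\tau_i}{2}\log\frac{\det(I+r_i\Sigma_i)}{\det(I+r_iK)} .
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\Sigma_0,\Sigma_1\succ0$. The bijection $\phi_i(x)=m_i+\Sigma_i^{1/2}x$ carries $\gamma$ to $\mu_i$. By the definition of $W_2$, the number $\Acal_*$ is therefore the infimum of
\[
J(V_0,V_1)=\Ex\|\phi_0(V_0)-\phi_1(V_1)\|^2+\tau_0\KL(V_0\mid\gamma)+\tau_1\KL(V_1\mid\gamma)
\]
over all pairs of square-integrable random vectors.

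Let $\Hcal(V)=\KL(V\mid\gamma)-\frac12\Ex\|V\|^2\in(-\infty,\infty]$. This is $\int f\log f+\frac p2\log2\pi$ if $V$ has a Lebesgue density $f$, and $+\infty$ otherwise. Thus
\begin{equation}\label{eq:jacobian}
\Hcal(x+MV)=\Hcal(V)-\log|\det M|
\end{equation}
for every $x\in\R^p$ and every invertible $M$. Since $\tau_i/2=1/r_i$,
\begin{equation}\label{eq:split}
\begin{gathered}
J(V_0,V_1)=\Ex\,Q(V_0,V_1)+\tau_0\Hcal(V_0)+\tau_1\Hcal(V_1),\\
Q(x_0,x_1)=\|\delta+\Sigma_0^{1/2}x_0-\Sigma_1^{1/2}x_1\|^2+\frac{\|x_0\|^2}{r_0}+\frac{\|x_1\|^2}{r_1}.
\end{gathered}
\end{equation}

Put $b=(I+r_0\Sigma_0+r_1\Sigma_1)^{-1}\delta$, $x_0^*=-r_0\Sigma_0^{1/2}b$ and $x_1^*=r_1\Sigma_1^{1/2}b$. At $(x_0^*,x_1^*)$ the vector in the first norm equals $b$. Hence at that point $\nabla Q=0$ and $Q=b^\top(I+r_0\Sigma_0+r_1\Sigma_1)b=\Acal_{\rm mean}$. Next define the invertible matrices
\[
M_i=(I+r_i\Sigma_i)^{-1/2}\,O_i\,(I+r_iK)^{1/2}.
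\]
By \eqref{eq:svd} and \eqref{eq:K},
\begin{equation}\label{eq:congruence}
\begin{aligned}
M_i^\top(I+r_i\Sigma_i)M_i&=I+r_iK,\\
M_0^\top\Sigma_0^{1/2}\Sigma_1^{1/2}M_1
&=(r_0r_1)^{-1/2}(I+r_0K)^{1/2}\Lambda^{1/2}(I+r_1K)^{1/2}=K .
\end{aligned}
\end{equation}
The quadratic part of $Q$ is $\sum_i r_i^{-1}x_i^\top(I+r_i\Sigma_i)x_i-2x_0^\top\Sigma_0^{1/2}\Sigma_1^{1/2}x_1$, so
\[
Q(x_0^*+M_0\xi_0,\;x_1^*+M_1\xi_1)
=\Acal_{\rm mean}+\|K^{1/2}(\xi_0-\xi_1)\|^2+\frac{\|\xi_0\|^2}{r_0}+\frac{\|\xi_1\|^2}{r_1}.
\]
Now substitute $V_i=x_i^*+M_i\xi_i$ in \eqref{eq:split}. The Jacobian terms from \eqref{eq:jacobian} add up to $-\sum_i\tau_i\log|\det M_i|=\Acal_{\rm cov}$, and we obtain
\begin{equation}\label{eq:key}
J(V_0,V_1)=\Acal_{\rm mean}+\Acal_{\rm cov}
+\Ex\|K^{1/2}(\xi_0-\xi_1)\|^2+\tau_0\KL(\xi_0\mid\gamma)+\tau_1\KL(\xi_1\mid\gamma).
\end{equation}
The last three terms are nonnegative, and they all vanish when $\xi_0=\xi_1\sim\gamma$. This proves the theorem for nonsingular covariances.

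Invertibility of $\Sigma_i$ was used only to identify \eqref{eq:action} with the minimization of $J$. In general, $\KL(\phi_i(V)\mid\mu_i)\le\KL(V\mid\gamma)$ by the data-processing inequality. Conversely, let $W$ be square integrable with law $f\mu_i$. Put $V=(\Sigma_i^{1/2})^\dagger(W-m_i)+Z$, where $\dagger$ is the pseudoinverse and $Z$ is an independent standard Gaussian vector in $\ker\Sigma_i$. Then $\phi_i(V)=W$ and $V$ has law $(f\circ\phi_i)\gamma$, so $\KL(V\mid\gamma)=\KL(W\mid\mu_i)$. Thus $\inf J=\Acal_*$ in all cases, and a minimizer of $J$ yields a minimizer of \eqref{eq:action}.
\end{proof}

\subsection{Log-determinant and ridge-product forms}

The formulas of~\cite{YZ} follow by renaming the diagonal entries of $K$. For $\Sigma_0,\Sigma_1\succ0$, their notation is
\[
C_i=\Sigma_i^{-1}+r_iI,\quad \kappa=r_1-r_0,\quad B=C_1^{1/2}C_0C_1^{1/2},\quad
s(t)=\frac{\kappa+\sqrt{\kappa^2+4t}}2,\quad \mathsf S=s(B),
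\]
\[
\Phi(t)=\frac{\tau_0-\tau_1}2\log s(t)+\frac{\tau_0+\tau_1}2\log\bigl(s(t)-r_1\bigr).
\]

\begin{corollary}[{Spectral representation; \cite[Theorem~2.2]{YZ}}]\label{cor:spectral}
If $\Sigma_0,\Sigma_1\succ0$, then $\mathsf S\succ r_1I$ and $\Acal_*=\Acal_{\rm mean}+\Acal_{\rm cov}$, with
\begin{equation}\label{eq:YZ}
\Acal_{\rm cov}=\frac{\tau_0}2\log\det\Sigma_0+\frac{\tau_1}2\log\det\Sigma_1
+\frac{\tau_1-\tau_0}2\log\det C_1+\sum_{j=1}^p\Phi(\lambda_j(B)).
\end{equation}
The last sum equals $\frac{\tau_0-\tau_1}2\log\det\mathsf S+\frac{\tau_0+\tau_1}2\log\det(\mathsf S-r_1I)$.
\end{corollary}

\begin{proof}
Here $R_i=r_iC_i^{-1}$, so $\Rcal=r_0r_1B^{-1}$. By \eqref{eq:K}, the eigenvalues of $B$ are the numbers $t=(k^{-1}+r_0)(k^{-1}+r_1)$, where $k>0$ runs over the diagonal of $K$. Since $s(t)$ is the positive root of $s(s-\kappa)=t$, we have $s=s(t)=k^{-1}+r_1>r_1$. Consequently
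\[
1+r_0k=\frac{t}{s(s-r_1)},\qquad 1+r_1k=\frac{s}{s-r_1},\qquad
-\sum_{i=0}^1\frac{\tau_i}2\log(1+r_ik)=\Phi(t)-\frac{\tau_0}2\log t .
\]
Sum over $k$, and use $\det B=\det C_0\det C_1$ and $\det(I+r_i\Sigma_i)=\det\Sigma_i\det C_i$ in \eqref{eq:main}.
\end{proof}

\begin{corollary}[Equal penalties]\label{cor:ridge}
If $\tau_0=\tau_1=\tau$ and $\Sigma_0,\Sigma_1\succeq0$, then
\begin{equation}\label{eq:ridge}
\Acal_{\rm cov}(\Sigma_0,\Sigma_1)
=-\frac\tau2\sum_{i=0}^1\log\det(I-R_i)+\tau\log\det(I-\Rcal^{1/2}).
\end{equation}
Moreover $\det(I-\Rcal^{1/2})^2\ge\det(I-R_0)\det(I-R_1)$, and equality holds exactly when $\Sigma_0=\Sigma_1$.
\end{corollary}

\begin{proof}
With $r=2/\tau$, equation \eqref{eq:K} reads $h_r(K)=\Lambda^{1/2}$. Insert $(1+rx)^{-1}=1-h_r(x)$ in \eqref{eq:main} to get \eqref{eq:ridge}. When $m_0=m_1$, the number $\Acal_{\rm cov}$ is the attained minimum of the three nonnegative terms in \eqref{eq:action}. It is therefore nonnegative, and it vanishes exactly when $\mu_0=\mu_1$.
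\end{proof}

For nonsingular covariances this is~\cite[Corollary~2.4]{YZ}. For singular ones, the right side of \eqref{eq:ridge} is the extension in~\cite[Definition~4.1]{YZ}.

\begin{remark}[The optimal coupling]
The Riccati equation can be recovered afterwards. Let $\Sigma_0,\Sigma_1\succ0$ and $N_i=\Sigma_i^{1/2}M_i$. Since $K\succ0$, identity \eqref{eq:key} shows that the unique optimal coupling is the law of
\[
(m_0-r_0\Sigma_0b+N_0\xi,\;m_1+r_1\Sigma_1b+N_1\xi),\qquad \xi\sim\gamma .
\]
By \eqref{eq:congruence}, the linear part of the transport map is $L=N_1N_0^{-1}=N_0^{-\top}KN_0^{-1}\succ0$, and
\[
N_0^\top(LC_1L-\kappa L-C_0)N_0=(I+r_1K)-\kappa K-(I+r_0K)=0 .
\]
\end{remark}

\section{Two-sample ridge-product limits}\label{sec:two}

From now on $\tau_0=\tau_1=\tau$ and $r=2/\tau$. The empirical eigenvalue law of a symmetric matrix $A$ is denoted by $F^A$.

\subsection{Limiting law and spectrum}

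For $i=0,1$, let $X_i\in\R^{n_i\times p}$ be independent matrices with independent standard Gaussian entries, where $p/n_i\to c_i\in(0,\infty)$. Let $\Sigma_{i,p}\succeq0$ be deterministic, with uniformly bounded norms and $F^{\Sigma_{i,p}}\Rightarrow H_i$. Put
\[
T_i=\Sigma_{i,p}^{1/2}\frac{X_i^\top X_i}{n_i}\Sigma_{i,p}^{1/2}.
\]
In the \emph{identity model}, $\Sigma_{i,p}=I$ and $S_i=T_i$. In the \emph{randomly oriented model}, $S_i=U_iT_iU_i^\top$, where $U_0,U_1$ are independent Haar orthogonal matrices, independent of the data. We use three published facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item \textit{Marchenko--Pastur theorem}~\cite{MP,BS}. Almost surely, $\sup_p\|T_i\|<\infty$ and $F^{T_i}$ converges weakly to the deformed Marchenko--Pastur law $F_{c_i,H_i}$. We write $\mu_{{\rm MP},c}=F_{c,\delta_1}$.
\item \textit{Haar freeness}~\cite{CS}. Let $A_{0,p},A_{1,p}\succeq0$ be deterministic, with uniformly bounded norms and $F^{A_{i,p}}\Rightarrow\sigma_i$. Almost surely, for every $k$,
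\[
p^{-1}\tr\bigl[(U_0A_{0,p}U_0^\top U_1A_{1,p}U_1^\top)^k\bigr]\longrightarrow\int x^k\dd(\sigma_0\boxtimes\sigma_1).
\]
\item \textit{Strong freeness}~\cite[Appendix~B]{LLL}, based on~\cite{FSW}. In the identity model, almost surely, every noncommutative polynomial $\Pi$ satisfies
\[
p^{-1}\tr\Pi(S_0,S_1)\to\varphi(\Pi(s_0,s_1)),\qquad \|\Pi(S_0,S_1)\|\to\|\Pi(s_0,s_1)\|.
\]
Here $s_0,s_1$ are free elements with laws $\mu_{{\rm MP},c_i}$ in a $C^*$-algebra with a faithful tracial state $\varphi$.
\end{enumerate}

Set
\[
\Rcal_p=h_r(S_1)^{1/2}h_r(S_0)h_r(S_1)^{1/2},\qquad
\rho_i=(h_r)_\#F_{c_i,H_i},\qquad \lambda=\rho_0\boxtimes\rho_1 .
\]

\begin{theorem}[{Two-sample limits; \cite[Section~4.1]{YZ}}]\label{thm:limit}
In both models, almost surely, $F^{\Rcal_p}\Rightarrow\lambda$ and
\begin{equation}\label{eq:limit}
\frac1p\Acal_{\rm cov}(S_0,S_1)\longrightarrow
-\frac\tau2\sum_{i=0}^1\int\log(1-x)\dd\rho_i(x)+\tau\int\log(1-\sqrt x)\dd\lambda(x).
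\end{equation}
In the identity model, $\spec\Rcal_p\to\supp\lambda$ almost surely in Hausdorff distance.
\end{theorem}

\begin{proof}
In the randomly oriented model, $h_r(S_i)=U_ih_r(T_i)U_i^\top$. Condition on the data and apply (F2) to $A_{i,p}=h_r(T_i)$, whose empirical laws tend to $\rho_i$ by (F1). Since $\tr\Rcal_p^k=\tr[(h_r(S_0)h_r(S_1))^k]$ and $0\preceq\Rcal_p\preceq I$, this gives $F^{\Rcal_p}\Rightarrow\lambda$.

In the identity model, let $\chi\in C[0,1]$. Approximate $\chi$, and then $h_r$ and $h_r^{1/2}$, by polynomials. This exhibits $\chi\bigl(h_r(A_1)^{1/2}h_r(A_0)h_r(A_1)^{1/2}\bigr)$ as a norm limit of polynomials in $A_0,A_1$, uniformly over positive pairs with a given norm bound. By (F3),
\[
p^{-1}\tr\chi(\Rcal_p)\to\int\chi\dd\lambda,\qquad
\|\chi(\Rcal_p)\|\to\max_{\supp\lambda}|\chi| .
\]
The first limit is weak convergence. It implies that every open interval meeting $\supp\lambda$ eventually contains an eigenvalue. The second limit, with $\chi=\operatorname{dist}(\cdot,\supp\lambda)$, shows that all eigenvalues approach the compact set $\supp\lambda$. Together these give Hausdorff convergence, as in~\cite[Proposition~2.1]{CM}.

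In either model, (F1) confines the spectra of $h_r(S_0)$, $h_r(S_1)$ and $\Rcal_p$ to a compact subset of $[0,1)$ that does not depend on $p$. Both integrands in \eqref{eq:limit} are continuous there, so \eqref{eq:limit} follows from \eqref{eq:ridge}.
\end{proof}

In the identity model, the general rule $\lambda(\{0\})=\max_i\rho_i(\{0\})$ of~\cite{Belinschi} shows that $\lambda$ has mass $\max_i(1-1/c_i)_+$ at the origin.

\subsection{Cubic parametrization in the symmetric model}

Consider the identity model with $c_0=c_1=c\in(0,1)$, so that $\rho_0=\rho_1=\rho$ and $\lambda=\rho\boxtimes\rho$. The law $\mu_{{\rm MP},c}$ is supported on $[(1-\sqrt c)^2,(1+\sqrt c)^2]$. Hence $\rho$ is carried by some $[\alpha,\beta]\subset(0,1)$, and $\lambda$ is carried by $[\alpha^2,\beta^2]$. The Stieltjes transform $\mathsf m(z)=\int(x-z)^{-1}\dd\mu_{{\rm MP},c}(x)$ satisfies~\cite{BS}
\begin{equation}\label{eq:MP}
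cz\,\mathsf m^2+(z+c-1)\mathsf m+1=0 .
\end{equation}
For a compactly supported law $\sigma$ on $(0,\infty)$, put
\[
\psi_\sigma(z)=\int\frac{zt}{1-zt}\dd\sigma(t),\qquad
\eta_\sigma=\frac{\psi_\sigma}{1+\psi_\sigma},\qquad
G_\sigma(\zeta)=\int\frac{\dd\sigma(t)}{\zeta-t}=\frac1{\zeta[1-\eta_\sigma(1/\zeta)]}.
\]
The function $\eta_\sigma$ vanishes at $0$ and has derivative equal to the mean of $\sigma$ there, so it is locally invertible. Voiculescu's multiplication formula~\cite{Voiculescu} states that, near $y=0$,
\begin{equation}\label{eq:mult}
y\,\eta_\lambda^{-1}(y)=\bigl(\eta_\rho^{-1}(y)\bigr)^2 .
\end{equation}

Let $a=r(1-c)$, $D=1+r-cr$ and $E=1+r+cr$, and define
\begin{equation}\label{eq:f}
\ell(g)=Dg-a,\qquad q(g)=\ell(g)-cr(1-g)^2=-crg^2+Eg-r,\qquad
f(g)=\frac{g^2\ell(g)}{q(g)} .
\end{equation}
The quadratic $q$ is concave and $q(a/D)<0<q(1)$. Its roots $m,m'$ therefore satisfy
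\[
0<a/D<m<1<m'.
\]

\begin{proposition}[Algebraic equation]\label{prop:cubic}
The mean of $\rho$ is $m$. There is a function $g$, analytic near $\zeta=\infty$ with $g(\infty)=m$, such that
\begin{equation}\label{eq:param}
f(g(\zeta))=\zeta,\qquad G_\lambda(\zeta)=\frac1{\zeta-g(\zeta)^2}.
\end{equation}
On $\C\setminus\R_+$, the function $y=\eta_\lambda(z)$ solves
\begin{equation}\label{eq:P}
P(z,y):=zy(Dy-E)^2-r^2\bigl[z\{1+(c-1)y\}+cy\bigr]^2=0 .
\end{equation}
It is the only analytic solution of the form $m^2z+O(z^2)$ at the origin.
\end{proposition}

\begin{proof}
For $w$ near $0$, put
\[
\theta=r(1-w),\qquad u=\int\frac{\theta x}{1+\theta x}\dd\mu_{{\rm MP},c}(x),\qquad v=r(1-cu).
\]
At $w=0$ we have $0<u<1$ and $v>0$. Since $\mathsf m(-1/\theta)=\theta(1-u)$, equation \eqref{eq:MP} becomes $u=(1-w)(1-u)v$. Therefore
\[
\psi_\rho(w)=\frac{wu}{1-w}=w(1-u)v,\qquad
1+\psi_\rho(w)=1-u+\frac u{1-w}=(1-u)(1+v).
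\]
So $\eta_\rho(w)=wg$ with $g=v/(1+v)$. In terms of $g$, we have $1+v=1/(1-g)$ and $cr(1-u)=v-a=\ell(g)/(1-g)$. Hence $y=\eta_\rho(w)$ satisfies
\begin{equation}\label{eq:y}
y=wg=1-\frac1{(1-u)(1+v)}=\frac{q(g)}{\ell(g)} .
\end{equation}
At $w=0$, the number $g$ is the mean of $\rho$. It is also a root of $q$ in $(0,1)$, so it equals $m$.

For small $z$, take $y=\eta_\lambda(z)$ and $w=\eta_\rho^{-1}(y)$. Then \eqref{eq:mult} says $yz=w^2$, and $y=wg$ turns this into $y=zg^2$. With $\zeta=1/z$, this relation and \eqref{eq:y} give \eqref{eq:param}.

Equation \eqref{eq:y} can also be written $g(Dy-E)=-r[1+(c-1)y+cg^2]$. Multiply by $z$, square, and use $zg^2=y$. This gives \eqref{eq:P} near $0$, and then on $\C\setminus\R_+$ by analyticity. Finally, $z^{-2}P(z,zt)$ is a polynomial in $(z,t)$. At $z=0$ it equals $E^2t-r^2(1+ct)^2$, which has the simple roots $m^2$ and $m'^2$. The implicit function theorem gives the asserted uniqueness.
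\end{proof}

\subsection{Support and edges}

\begin{theorem}[Support interval and square-root edges]\label{thm:edges}
The extrema
\[
E_-=\max_{0<g<a/D}f(g),\qquad E_+=\min_{m<g<m'}f(g)
\]
are attained at unique points $g_-$ and $g_+$, and $0<E_-<E_+<1$. The law $\lambda$ has a continuous density, which is positive exactly on $(E_-,E_+)$. As $x\to E_\pm$ within this interval,
\begin{equation}\label{eq:edge}
\frac{\mathrm d\lambda}{\mathrm dx}\sim\frac{2g_\pm}{\pi(E_\pm-g_\pm^2)^2}
\sqrt{\frac{2|x-E_\pm|}{|f''(g_\pm)|}},
\end{equation}
with finite positive constants. Almost surely, $\lambda_{\min}(\Rcal_p)\to E_-$ and $\lambda_{\max}(\Rcal_p)\to E_+$.
\end{theorem}

\begin{proof}
We first describe the graph of $f$. It is positive exactly on $(-\infty,0)$, $(0,a/D)$ and $(m,m')$, and it has a double zero at $0$. At both ends of the intervals $(0,a/D)$, $(m,m')$ and $(m',\infty)$ it tends to $0$, $+\infty$ and $-\infty$, respectively. Each of these three intervals therefore contains a critical point, and $0$ is a fourth. Since $q^2f'$ is a polynomial of degree four, there are no other critical points in $\C$, and $f''\ne0$ at all four.

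By \eqref{eq:f}, $f(g)<g^2$ on $(0,a/D)$ and $f(g)\ge g^2$ on $(m,m')$, so $0<E_-<E_+$. Also $f(1)=1$ and $f'(1)=2$, so $E_+<1$.

The solutions of $f(g)=\zeta$ are the roots of the cubic
\begin{equation}\label{eq:cubic}
g^2\ell(g)-\zeta q(g)=Dg^3+(cr\zeta-a)g^2-E\zeta g+r\zeta .
\end{equation}
Let $\zeta=x>0$. Since $f$ decreases from $+\infty$ to $0$ on $(-\infty,0)$, there is exactly one negative root $-n$, and it is simple. By the graph of $f$, the other two roots are real if $x\notin(E_-,E_+)$, and form a nonreal pair $g,\bar g$ if $x\in(E_-,E_+)$. In the latter case Vieta's formula gives $|g|^2-2n\Re g=-Ex/D<0$, so $\Re g>0$.

We now follow the root that occurs in \eqref{eq:param}. All critical values of $f$ are real, so the roots of \eqref{eq:cubic} are three distinct analytic functions on the upper half-plane. One of them continues $g(\zeta)$, and the identity $(\zeta-g^2)G_\lambda=1$ continues with it. The leading coefficient of \eqref{eq:cubic} is constant, so by continuity of roots $g$ extends continuously to the real axis.

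The vanishing of \eqref{eq:cubic} can be rewritten as $(\zeta-g^2)\ell(g)=cr\zeta(1-g)^2$. This shows that $\zeta\ne g^2$ unless $\zeta\in\{0,1\}$. Hence $G_\lambda$ extends continuously to $(0,1)$, an interval that carries $\lambda$. By Stieltjes inversion, $\lambda$ has the continuous density
\begin{equation}\label{eq:density}
\frac{\mathrm d\lambda}{\mathrm dx}=\frac{2\,|\Re g(x)|\,|\Im g(x)|}{\pi\,|x-g(x)^2|^2},\qquad 0<x<1 .
\end{equation}

This density vanishes outside $(E_-,E_+)$, where all roots are real. On $(E_-,E_+)$ the three roots stay distinct, so $g(x)$ is either the negative root throughout or nonreal throughout. The first alternative would give $\lambda$ total mass zero. Thus $g(x)$ is nonreal with positive real part, and the density is positive.

As $x\to E_\pm$ from inside, $g(x)$ tends to a root with nonnegative real part, which must be the double root $g_\pm$. Taylor's formula gives
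\[
x-E_\pm\sim\tfrac12f''(g_\pm)\,(g(x)-g_\pm)^2 .
\]
At either edge, $x-E_\pm$ and $f''(g_\pm)$ have opposite signs. So $|\Im g(x)|\sim\sqrt{2|x-E_\pm|/|f''(g_\pm)|}$, and \eqref{eq:density} yields \eqref{eq:edge}. The limits of the extreme eigenvalues follow from the Hausdorff convergence in Theorem~\ref{thm:limit}.
\end{proof}

\begin{remark}
For $(c,r)=(1/2,1)$ we have $f(g)=g^2(3g-1)/(-g^2+5g-2)$. Its nonzero critical points solve $3g^3-30g^2+23g-4=0$. Thus $g_-\approx0.259$ and $g_+\approx0.560$, giving $E_-\approx0.01938$ and $E_+\approx0.43842$. These agree with the values found in~\cite{YZ} from the discriminant of $P$.
\end{remark}

\section{Conclusion}

The Gaussian KL-UOT objective for any two references differs by a constant, after affine substitutions, from the objective for two equal references. Identity \eqref{eq:key} expresses this fact, and it gives existence, optimality and the spectral formula together. It remains valid for singular covariances, so the limit \eqref{eq:limit} concerns the transport action itself at every aspect ratio. In the symmetric nonsingular model, the two spectral edges are a local maximum and a local minimum of the rational function \eqref{eq:f}.

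We have not revisited the remaining results of~\cite{YZ}, such as the one-sample limits, the fluctuation theorem and the penalty-scaling regimes. They are derived there from the formula for the action, and those derivations can start from Theorem~\ref{thm:main} and Corollary~\ref{cor:ridge} without change.

\end{document}
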